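# EXACT PORTFOLIO OPTIMIZATION WITH MINIMUM TRADING SIZES: A SMOOTHED BOUND INDEPENDENT OF THE NUMBER OF SECURITIES

Claude

*Autonomous unpublished manuscript*

Minimum trading sizes make mean-variance optimization NP-hard, even with one factor. Perold (1984) obeyed them approximately by means of a convex relaxation. We show that, after a small random perturbation of the expected returns and right-hand sides, they can be obeyed exactly by solving a number of convex programs that does not grow with the number of securities. With any prescribed probability, this number is bounded in terms of the number of factors and a ratio of variances alone, provided each permitted purchase or sale can reach four times the largest minimum size at a constant marginal transactions cost. If this range exceeds the minimum size by a factor polynomial in the same two parameters, the expected number is bounded by an absolute constant. The results concern a fixed risk-reward trade off. They cover problems without side constraints, including those with unequal minimum sizes and small fixed fees, and problems with a budget constraint, a common minimum size and no fees. For other linear constraints they hold on an event that can be checked after the first relaxation. The required perturbation is the smallest possible up to a polynomial in the number of factors, in the sense that smaller ones leave the problem NP-hard.

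(FINANCE; PORTFOLIO; BRANCH AND BOUND; SMOOTHED ANALYSIS)

## 1. Introduction

Perold (1984, §4) treated minimum trading sizes by replacing each specific variance with its chord over the forbidden intervals. With $t$ factors, $m$ linear constraints and a turnover limit, at most $m+t+2$ securities then violate their restrictions. It is natural to try to finish the job by branching on these few securities. However, each branching moves the prices and can create new violations, so his count does not limit the size of the search.

This paper shows that the search is nevertheless short once the data carry a little noise. If many securities are nearly indifferent between trading and not trading, then many are also likely to be traded in amounts that can be adjusted continuously. The latter hedge the rounding of the former. As the candidates for branching multiply, the cost of rounding falls in proportion, and the number of securities drops out of the bound.

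We state the problem in §1.1, the assumptions in §1.3 and the results in §1.4. The algorithm occupies §2, its analysis §§3–5, and the hardness results §6.

### 1.1. Statement of the Problem

Let $k=t+m\ge1$, and let $A$ be a $k\times n$ matrix with columns $a_i$. The problem is

$$
\begin{aligned}
\text{minimize:}\quad&\sum_{i=1}^n\bigl[f_i(x_i)-c_ix_i\bigr]+\tfrac12\sum_{l\le t}y_l^2\\
\text{subject to:}\quad&y=Ax-b,\qquad y_l=0\ \text{ or }\ y_l\le0\ \text{ (as specified) for }l>t.
\end{aligned}\tag{1}
$$

Here $f_i(0)=0$, and

$$
f_i(x)=\tfrac12d_ix^2+p_i(x)+\begin{cases}\varphi_i^+,&\delta_i^+\le x\le u_i,\\ \varphi_i^-,&l_i\le x\le-\delta_i^-,\end{cases}
$$

with $f_i=+\infty$ elsewhere. We take $d_i>0$ and finite bounds. The function $p_i$ is convex and piecewise linear, with $p_i(0)=0$ and one-sided slopes $p_i^-\le p_i^+$ at zero. The three *pieces* of the domain are called sell, hold and buy. One of the two trading pieces may be absent.

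### 1.2. Interpretation

The variable $x_i$ is the trade in security $i$, and $d_i$ is its specific variance. The first $t$ rows of $A$ hold the factor loadings, normalized so that the factors are uncorrelated with unit variance. Thus $y_1,\dots,y_t$ are Perold's sparsifying variables. The remaining rows are side constraints.

For a fixed trade off parameter $\lambda$, the vector $c$ is $\lambda$ times the expected returns, plus a constant coming from the current and benchmark holdings. The variable costs $p_i$ and the fixed fees $\varphi_i^\pm$ include the factor $\lambda$. The $\delta_i^\pm$ are the minimum trading sizes.

The case $m=0$ arises when riskless borrowing and lending absorb the budget. By the *budget case* we mean that $m=1$, the constraint fixes $\sum_ix_i$, all minimum sizes equal $\delta$, and there are no fees. We then scale the budget row so that its entries equal $\sigma_0$, where $\sigma_0^2=\max_i(d_i+\sum_{l\le t}A_{li}^2)$ is the largest variance of a security.

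### 1.3. Assumptions

Writing $|\cdot|$ for the Euclidean norm, put

$$\sigma^2=\max_i(d_i+|a_i|^2),\qquad \kappa=\sigma^2/\min_id_i .$$

**(A) Room to trade.** There are numbers $\delta>0$ and $\ell\ge4\delta$ such that $0<\delta_i^\pm\le\delta$ and $0\le\varphi_i^\pm\le d_i\delta^2/2$. If $i$ can be bought, then $u_i\ge\ell$ and $p_i$ is linear on $[0,\ell]$. The same holds, with signs reversed, if $i$ can be sold.

Define
$$\beta=\kappa k^2\delta/\ell,\qquad R=(1+\beta)\ell=\ell+\kappa k^2\delta .$$

**(B) Perturbation.** The pair $(c,b)$ is random, with a positive density $\psi$ satisfying

$$
|\log\psi(c,b)-\log\psi(c',b')|\le\sum_i\frac{|c_i-c_i'|}{d_iR}+\frac{|b-b'|}{\sigma R}.\tag{2}
$$

All other data are arbitrary. An example, for any nominal $(\bar c,\bar b)$, is

$$
\psi(c,b)\ \propto\ \exp\Bigl(-\sum_i\frac{|c_i-\bar c_i|}{d_iR}-\frac{|b-\bar b|}{\sigma R}\Bigr).\tag{3}
$$

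Wider noise also satisfies (2). A perturbation of the first $t$ entries of $b$ is equivalent to an error in the factor risk premia, and a perturbation of the budget is a small cash flow.

If (A) holds for some $\ell$, it holds for every smaller $\ell\ge4\delta$. The results below therefore never need more than $R=O(\kappa k^2\delta)$. The noise is thus measured against the minimum trading size, and need not grow with $n$.

### 1.4. Results

Throughout, $C$ denotes an absolute constant that may change between occurrences. Perold's relaxation and its *violators* are defined in §2, as is the condition that its solution be *hedged*. We first sharpen his count.

**Theorem 1.** *Assume (A) and (B). For arbitrary side constraints in (1), the relaxation almost surely has at most $k$ violators, and their expected number is at most $15k\delta/\ell$.*

Let $T$ be the number of convex programs solved by the algorithm of §2.

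**Theorem 2.** *Assume (A) and (B). With probability one the algorithm finds an optimal solution of (1), or establishes that (1) is infeasible. If $m=0$, or in the budget case, the following hold for every $n$.*

*(i) For each $0<\varepsilon\le\frac12$, with probability at least $1-\varepsilon$,*
$$T\le(1/\varepsilon)^{C(1+\beta)^5}.$$

*(ii) There is an absolute constant $\beta_0>0$ such that $\mathbf E\,T\le C$ whenever $\beta\le\beta_0$.*

*For arbitrary side constraints, (i) and (ii) hold for $T$ multiplied by the indicator that the first relaxation is hedged.*

Since $\beta\le\kappa k^2/4$, the bound in (i) depends only on $k$, $\kappa$ and $\varepsilon$. In (ii) the number of factors may grow with $n$, as long as $\ell\ge\kappa k^2\delta/\beta_0$.

Each program solved is a separable convex piecewise quadratic program with $k$ linking rows. Such programs are polynomially solvable, and Megiddo and Tamir (1993) give linear-time methods for a fixed number of linking rows.

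### 1.5. Existing Approaches

Perold's count belongs to the family of Shapley–Folkman estimates (Aubin and Ekeland 1976). Moehle et al. (2023) use convex envelopes in the same spirit to obtain good portfolios and bounds. Exact methods use mixed integer quadratic programming (Bienstock 1996), strengthened by perspective reformulations (Frangioni and Gentile 2006). We know of no earlier bound on their search trees that is independent of $n$. For the worst-case complexity of related one-factor problems, see Gondauri (2026).

Our model is a form of smoothed analysis (Spielman and Teng 2004). Beier and Vöcking (2006) obtain smoothed polynomial time for binary linear problems from pseudopolynomial algorithms. In a factor model the natural such algorithm tabulates factor exposures, so its exponent grows with $k$.

The closest results on branch and bound concern binary programs with random constraint matrices. Building on Dyer and Frieze (1989), Dey, Dubey and Molinaro (2023) and Borst et al. (2023) bound the tree by a power of $n$ whose exponent grows with the number of rows. We borrow their use of a small relaxation gap to confine a best-first search. In our setting the matrix is arbitrary, and the continuous trading intervals allow the power of $n$ to be removed.

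Two further tools come from elsewhere. The use of optimality conditions as a change of variables appears in Zhou (2014). Comparisons between nearby events under densities such as (3) appear in Kelner and Spielman (2006) and Dadush and Huiberts (2017).

## 2. The Algorithm

Let $\bar f_i$ be the convex envelope of $f_i$. On the buy side it is linear between $0$ and
$$\gamma_i^+=\max\Bigl\{\delta_i^+,\sqrt{2\varphi_i^+/d_i}\Bigr\}\le\delta,$$
and equals $f_i$ from there on. The sell side is similar. The slopes $\tau_i^\pm$ of the two chords are the *thresholds* of $i$. They satisfy

$$p_i^+\le\tau_i^+\le p_i^++d_i\delta,\qquad p_i^--d_i\delta\le\tau_i^-\le p_i^-.\tag{4}$$

Without fees, $\bar f_i$ is exactly Perold's linearization.

A *node* consists of a set $S$ of securities and a choice of one piece for each member of $S$. Its relaxation is (1), with $f_i$ restricted to the chosen piece for $i\in S$ and replaced by $\bar f_i$ for $i\notin S$. Call these convex functions $\tilde f_i$, and call the objective $F$. The *root* has $S=\emptyset$, and hats denote its solution. A *violator* is a security $i\notin S$ whose trade lies strictly inside a chord.

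A feasible $x$ solves the relaxation if and only if there is $w\in\mathbb R^k$ such that

$$s_i:=c_i-a_i^Tw\in\partial\tilde f_i(x_i)\quad\text{for all }i,\tag{5}$$

with $w_l=y_l$ for $l\le t$, and with $w_l\ge0$, $w_ly_l=0$ on the inequality rows. Let $\rho_i$ be the distance from $s_i$ to the nearest threshold of $i$. Violators have $\rho_i=0$.

Let $J$ be the orthogonal projection on the first $t$ coordinates, and put
$$B_i(\xi)=\tilde f_i(\xi)-\tilde f_i(x_i)-s_i(\xi-x_i)\ge0.$$
For any feasible $x'$, expanding $F$ and using (5) gives

$$F(x')-F(x)\ge\sum_iB_i(x_i')+\tfrac12|JA(x'-x)|^2.\tag{6}$$

Equality holds if the last $m$ entries of $A(x'-x)$ vanish.

### 2.1. Hedged Variances

For $j=1,2,3$ define the nested sets
$$Z_j(x)=\bigl\{i:\ \bigl||x_i|-\tfrac34\ell\bigr|\le j\ell/32\bigr\},\qquad \hat Z_j=Z_j(\hat x).$$
Their members can be adjusted in both directions at a purely quadratic cost. Put $L=2^{14}(1+\beta)^2$, and for any set $K$ of securities let

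$$
M_K=J+\frac1L\sum_{j\in K}\frac{a_ja_j^T}{d_j},\qquad H_K=I+\frac1L\sum_{j\in K}\frac{a_ja_j^T}{d_j},\qquad q_i(K)=\frac{a_i^TH_K^{-1}a_i}{d_i}.
$$

We shall repeatedly use

$$a_ja_j^T/d_j\preceq\kappa I,\qquad q_i(K)\le\kappa,\qquad\sum_{i\in K}q_i(K)=L\operatorname{tr}(I-H_K^{-1})\le Lk.\tag{7}$$

Write $H=H_{\hat Z_3}$. The *hedged variance* of security $i$ is $h_i=a_i^TH^{-1}a_i\le\sigma^2$. The root is *hedged* if $M_{\hat Z_3}\succeq I/2$. This always holds when $m=0$.

In the budget case it holds whenever $|\hat Z_3|\ge L$. To see this, note that $\sigma_0v_k=a_j^Tv-a_j^TJv$ for any vector $v$. By Cauchy–Schwarz, $v_k^2\le(a_j^Tv)^2/d_j+|Jv|^2$. Hence $J+a_ja_j^T/d_j\succeq I/2$ for every $j$, and we average over $j\in\hat Z_3$.

### 2.2. The Search

Solve the root, and stop if it is infeasible or has no violator. Otherwise compute the $h_i$ and repeat the following step.

> Select an open node of least relaxed value. If it has no violator, return its solution. Otherwise take its violator of largest hedged variance, and replace the node by one child for each piece of that security. Solve the children and discard those that are infeasible.

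If no open node remains, (1) is infeasible. This is best-first branch and bound, and it is exact. Call a node *live* if its relaxed value is at most the optimal value of (1). Every node on which the search branches is live.

### 2.3. An Unhedged Budget

In the budget case, if the root has violators and is not hedged, we use an enumeration instead. Put $\eta=20k^2\sigma^2\delta$ and
$$N=\{i:\hat\rho_i\le\eta\},\qquad U=\{i:|\hat x_i|<\delta\}.$$
For $i\in U$ define the nonnegative *margins* $g_i^+=\tau_i^+-\hat s_i$ and $g_i^-=\hat s_i-\tau_i^-$ on the permitted sides. Let $E^+$ consist of the securities whose margin $g_i^+$ is at most the second smallest such margin plus $\eta$. If fewer than two have such a margin, take them all. Define $E^-$ likewise.

Try every choice of pieces on $N\cup E^+\cup E^-$, keeping every other security in its root piece, and return the best solution. Lemma 5 shows that this is exact.

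## 3. The Distribution of a Relaxed Solution

Fix a node in advance. The graph of $\partial\tilde f_i$ is a monotone polygonal curve. Following Minty (1962), parametrize it by $z_i=s_i+x_i\in\mathbb R$. Both $s_i$ and $x_i$ are then nondecreasing piecewise linear functions of $z_i$. The pairs $(w_l,y_l)$ allowed in row $l$ form a curve of the same kind, with parameter $\zeta_l=w_l+y_l$. The optimality conditions now read

$$(c,b)=\Phi(z,\zeta):=(s+A^Tw,\ Ax-y).$$

The map $\Phi$ is piecewise affine. After changing the sign of its last $k$ rows, its derivative is

$$\operatorname{diag}(s',y')+\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}\operatorname{diag}(x',w').$$

Expansion in principal minors gives the determinant

$$
\Delta=\sum_{|P|=|Q|}(\det A_{QP})^2\prod_{i\in P}x_i'\prod_{i\notin P}s_i'\prod_{l\in Q}w_l'\prod_{l\notin Q}y_l',\tag{8}
$$

where $P$ ranges over sets of columns and $Q$ over sets of rows. Thus $\Delta$ is linear in each pair $(s_i',x_i')$, with nonnegative coefficients.

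Quantities attached to an infeasible relaxation are counted as zero.

**Lemma 1.** *Almost surely, a feasible relaxation has a unique solution $(z,\zeta)$, and $\Delta>0$ there. For every measurable $\Psi\ge0$,*
$$\mathbf E\,\Psi(z,\zeta)=\int\Psi\,(\psi\circ\Phi)\,\Delta\;dz\,d\zeta .$$

*Proof.* The singular pieces of $\Phi$, and the boundaries of all pieces, have images of measure zero. For other data every solution is isolated. The primal-dual solutions form a convex set, so there is at most one. Now change variables on each nonsingular piece. ∎

A violator has $s_i'=0$, so it belongs to $P$ in every nonzero term of (8). Hence, almost surely, every node has at most $k$ violators.

*Proof of Theorem 1.* Let $\pi_i\Delta$ be the sum of the terms of (8) with $i\in P$. Then $\sum_i\pi_i\le k$, and $\pi_i=1$ for a violator.

Fix all parameters except $z_i$. The integral of $\pi_i\Delta$ over an arc is a fixed multiple of the increment of $x_i$ along it. This increment is at most $\delta$ along a chord, and is $\ell/2$ along the arc $\ell/2<|x_i|<\ell$ on the same side. Between these arcs $c_i$ changes by at most $d_i\ell$ and $b$ by at most $\sigma\ell$, so $\psi$ changes by a factor of at most $e^2$. Therefore
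$$\Pr(i\text{ is a violator})\le2e^2(\delta/\ell)\,\mathbf E\,\pi_i .$$
Sum over $i$. ∎

The next lemma makes a similar comparison for several securities at once, and transfers an event from an arbitrary node to the root.

**Lemma 2.** *Fix a set $S$, and consider either the root or a node that restricts exactly $S$. Let $\Gamma\subset[\ell/2,\ell]$ be an interval of length $\ell/16$. Let $\Psi\ge0$ and $W_i\in[0,100d_iR]$, $i\in S$, be measurable functions of the trades outside $S$. If the node considered is the root, assume also that $W_i\ge d_i\delta$. Then*

$$
\mathbf E\Bigl[\Psi\prod_{i\in S}\mathbf 1\{\rho_i\le W_i\}\Bigr]\le\mathbf E\Bigl[\Psi\prod_{i\in S}\frac{CW_i}{d_i\ell}\,\mathbf 1\{|\hat x_i|\in\Gamma\}\Bigr],
$$

*where the left side is evaluated at the node and the right side at the root.*

*Proof.* Apply Lemma 1 to both sides, and fix $\zeta$ and all $z_j$ with $j\notin S$. The curves for these parameters are the same on both sides, and $\Psi$ and the $W_i$ are now constants.

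Choose a threshold $\tau_i$ for each $i\in S$. We compare the *source arc* $|s_i-\tau_i|\le W_i$ on the node's curve with the *target arc* $|x_i|\in\Gamma$ on the root's curve, taken on the side of $\tau_i$.

Along the source arc, $s_i$ increases by $2W_i$. The trade $x_i$ increases by at most $2W_i/d_i$ on a restricted curve, and by at most $2W_i/d_i+2\delta\le4W_i/d_i$ on the root's curve. Along the target arc the increments are $d_i\ell/16$ and $\ell/16$.

By (8), the integral of $\Delta$ over a product of arcs is obtained by substituting these increments for the derivatives. The source integral is therefore at most $\prod_{i\in S}64W_i/(d_i\ell)$ times the target integral.

By (4), $|x_i|\le\delta+W_i/d_i$ on the source arc, and $|s_i-\tau_i|\le d_i\ell$ on the target arc. Passing from one arc to the other changes $c_i$ by at most $101d_iR$ and $b$ by at most $102\sigma R$. By (2), the densities differ by a factor of at most $C^{|S|}$.

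Finally, sum over the choices of thresholds. Different choices have disjoint targets. ∎

## 4. The Depth of the Search

### 4.1. Rounding and Prices

Assume in this subsection that the root is hedged and has a violator. Call $j$ a *stray* at a node if the segment from $\hat x_j$ to $x_j$ contains a subinterval of $[\ell/2,\ell]$ or $[-\ell,-\ell/2]$ of length $\ell/32$. If $j$ is not a stray and belongs to $\hat Z_3$ or $Z_3(x)$, then $|x_j-\hat x_j|<\ell/32$.

**Lemma 3.** *Every live node has at most $L/(8\kappa)$ strays. Suppose a live node has violators, and let $h$ be the largest of their hedged variances. Between this node and any live descendant, each price $s_i$ changes by at most $4\delta\sqrt{khh_i}$.*

*Proof.* If $K$ is obtained from $\hat Z_3$ by deleting at most $L/(4\kappa)$ members, then

$$M_K\succeq M_{\hat Z_3}-I/4\succeq\tfrac12M_{\hat Z_3}\succeq H/6,\qquad M_K\succeq I/4.\tag{9}$$

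Here we used $H\preceq M_{\hat Z_3}+I\preceq3M_{\hat Z_3}$.

*Rounding.* Take a node with violators and at most $L/(8\kappa)$ strays, and let $K$ be $\hat Z_3$ without its strays. Move each violator independently to an end of its chord, by a random amount $\xi_i$ of mean zero. For some outcome, $v=\sum a_i\xi_i$ satisfies $v^TH^{-1}v\le k\delta^2h/4$.

Put $u=M_K^{-1}v$, and change each $x_j$, $j\in K$, by $-a_j^Tu/(Ld_j)$. By (9), $u^TM_Ku\le\frac32k\delta^2h$ and $|u|^2\le6k\delta^2\sigma^2$. Each change is thus at most $\sqrt{6k}\,\kappa\delta/L\le\ell/32$, and these trades remain in their quadratic ranges.

The total change in $Ax$ is $v-(M_K-J)u=Ju$, so the side constraints are unaffected. By the equality case of (6), the objective increases by
$$\tfrac12|Ju|^2+\sum_{j\in K}\frac{(a_j^Tu)^2}{2L^2d_j}\le\tfrac12u^TM_Ku\le k\delta^2h.$$
No violator remains. Hence

$$\text{optimal value of (1)}\ \le\ \text{value of the node}+k\delta^2h.\tag{10}$$

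*Strays.* The root has no strays, so (10) applies to it. By (6), the solution $x$ of any live node satisfies $\sum_j\hat B_j(x_j)\le k\delta^2\sigma^2$. A stray contributes at least $\frac12d_j(\ell/32)^2$ to this sum. There are therefore at most $2^{11}\kappa k\delta^2/\ell^2\le L/(8\kappa)$ strays, and (10) applies to every live node with violators.

*Prices.* Let $(x,w)$ and $(x',w')$ solve the node and its live descendant. Let $K$ be $\hat Z_3$ without the strays of either. For $j\in K$ both trades lie in the same quadratic range. Thus $B_j(x_j')=\frac12d_j(x_j'-x_j)^2$ and $d_j(x_j'-x_j)=-a_j^T(w'-w)$. Also $J(w'-w)=JA(x'-x)$.

The descendant's objective is pointwise at least that of the node. So (6) and (10) give
$$(w'-w)^TM_K(w'-w)\le2k\delta^2h.$$
By (9) and Cauchy–Schwarz, $|a_i^T(w'-w)|\le\delta\sqrt{12khh_i}$. ∎

When the search branches on $i$, it has $\rho_i=0$ and $h=h_i$. Consequently, at every live node of the search,

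$$\rho_i\le4\delta\sqrt k\,h_i\qquad\text{for all }i\in S.\tag{11}$$

This is the purpose of the branching rule. Each security that has been branched on stays within a window proportional to its own hedged variance, however unequal these variances may be.

### 4.2. The Total Width of the Windows

Define, at the root,
$$V=\{i:\hat\rho_i\le5d_iR\},\qquad\Theta=\sum_{i\in V}q_i(\hat Z_1).$$
Although $V$ may contain all $n$ securities, $\Theta$ is small.

**Lemma 4.** *There is $\Theta_0=C(1+\beta)^3\kappa k$ such that $\Pr(\Theta>4\alpha\Theta_0)\le3e^{-\alpha}$ for all $\alpha>0$.*

*Proof.* For $|S|=r\ge1$, apply Lemma 2 at the root. Take $W_i=5d_iR$, let $\Gamma$ be the interval defining $Z_1$, and let $\Psi=\prod_{i\in S}q_i(\hat Z_1\setminus S)$. Summing over $S$ gives

$$
\mathbf E\sum_{\substack{S\subset V\setminus\hat Z_1\\|S|=r}}\ \prod_{i\in S}q_i(\hat Z_1)\le\bigl(C(1+\beta)\bigr)^r\,\mathbf E\sum_{\substack{S\subset\hat Z_1\\|S|=r}}\ \prod_{i\in S}q_i(\hat Z_1\setminus S).
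$$

By (7), $H_{\hat Z_1}\preceq2r\kappa H_{\hat Z_1\setminus S}$, so $q_i(\hat Z_1\setminus S)\le2r\kappa\,q_i(\hat Z_1)$. The sum on the right is therefore at most $(2r\kappa Lk)^r/r!\le(2e\kappa Lk)^r$. Thus the left side is at most $\Theta_0^r$, for a $\Theta_0\ge\kappa Lk$ of the stated form. It follows that

$$\mathbf E\prod_{i\in V\setminus\hat Z_1}\Bigl(1+\frac{q_i(\hat Z_1)}{2\Theta_0}\Bigr)\le\sum_{r\ge0}2^{-r}=2 .$$

Now $1+u\ge e^{u/2}$ on $[0,1]$, and the members of $\hat Z_1$ contribute at most $Lk\le\Theta_0$ to $\Theta$. Hence $\mathbf E\,e^{\Theta/(4\Theta_0)}\le2e^{1/4}<3$. Markov's inequality finishes the proof. ∎

### 4.3. Proof of Theorem 2 for a Hedged Root

Let $D$ be the greatest depth of a node on which the search branches, with $D=0$ if there is none. Then $T\le3^{D+2}$.

Consider a live node of the search with $|S|=r\ge1$ and solution $x$. Put
$$Y(x)=\{i:\ell/2\le|x_i|\le9\ell/16\},\qquad K=Z_2(x)\setminus S.$$
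We derive two consequences of (11) that involve only this node and $\Theta$.

First, every member of $K$ is a stray or belongs to $\hat Z_3$. Hence $H_K\preceq2H$, and (11) gives

$$\rho_i\le W_i:=8\delta\sqrt k\,d_i\,q_i(K)\qquad(i\in S).\tag{12}$$

By (7), $W_i\le8d_iR$.

Second, a member $j$ of $\hat Z_1\setminus K$ is a stray or belongs to $S\cap Z_2(x)$. In the latter case $\rho_j\ge0.4\,d_j\ell$ by (4), so (11) gives $q_j(\hat Z_3)\ge\ell/(10\delta\sqrt k)$. By (7) there are at most $10Lk^{3/2}\delta/\ell$ such $j$. Therefore
$$H_{\hat Z_1}\preceq H_K+(1+10\beta)I\preceq10(1+\beta)H_K.$$

Moreover $S\cup Y(x)\subset V$. Indeed, each member of $S$ had $\rho_i=0$ at some live node, and each member of $Y(x)$ has $\rho_i\le d_i\ell$. By Lemma 3, prices at live nodes differ from the root prices by at most $4\delta\sqrt k\sigma^2\le4d_iR$. So if $\Theta\le4\alpha\Theta_0$, then

$$\sum_{i\in S\cup Y(x)}q_i(K)\le\Theta_1:=40(1+\beta)\alpha\Theta_0.\tag{13}$$

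Now fix in advance any set $S$ of size $r$, and any of the at most $3^r$ choices of pieces. The windows in (12) and the event (13) depend only on the trades outside $S$. Apply Lemma 2, with $\Psi$ the indicator of (13) and $\Gamma=[\ell/2,9\ell/16]$.

On the right side of that lemma we have $S\subset Y(\hat x)$. This set is disjoint from $\hat Z_2$, so there $K=\hat Z_2$, whatever $S$ may be. The expected number of nodes with $|S|=r$ satisfying (12) and (13) is thus at most

$$
\Bigl(\frac{C\delta\sqrt k}{\ell}\Bigr)^r\mathbf E\Bigl[\mathbf 1\Bigl\{\sum_{i\in Y(\hat x)}q_i(\hat Z_2)\le\Theta_1\Bigr\}\sum_{\substack{S\subset Y(\hat x)\\|S|=r}}\prod_{i\in S}q_i(\hat Z_2)\Bigr]\le\frac{(\alpha\Lambda)^r}{r!},
$$

where $\Lambda=C\beta(1+\beta)^4$. With Lemma 4, this proves

$$\Pr(\text{hedged},\ D\ge r)\le3e^{-\alpha}+(e\alpha\Lambda/r)^r\qquad(\alpha>0).\tag{14}$$

For (i), take $\alpha=\log(8/\varepsilon)$ and $r=\lceil(e^2\Lambda+1)\alpha\rceil$. The right side of (14) is then at most $\varepsilon/2$, and $3^{r+2}\le(1/\varepsilon)^{C(1+\beta)^5}$.

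For (ii), choose $\beta_0$ so small that $3e\Lambda\le e^{-3}$, and take $\alpha=3r$. The right side of (14) is at most $4e^{-3r}$, so $\mathbf E[3^D;\text{hedged}]\le C$. ∎

## 5. The Budget Constraint

It remains to treat the budget case when the root has violators and is not hedged. Rounding may now be expensive. For example, a cash inflow smaller than $\delta$ may force both a purchase and a sale. We show that even then few securities are involved.

**Lemma 5.** *Every optimal solution $x^*$ keeps each security outside $N\cup E^+\cup E^-$ in its root piece.*

*Proof.* All $B_i$ refer to the root, and (6) holds with equality. Call its value the *excess*. Its quadratic term is at most $\frac12\sigma^2\|x'-\hat x\|_1^2$.

A nonviolator that changes piece crosses a whole chord, and so contributes at least $\delta\hat\rho_i$ to the excess. Thus the lemma follows if some feasible portfolio has excess at most $\eta\delta$.

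For $i\in U$, we have $B_i(0)=0$ and $B_i(\xi)\ge g_i^\pm|\xi|$ on the respective sides. More precisely,
$$B_i(\xi)=g_i^\pm|\xi|+\tfrac12d_i|\xi|(|\xi|-\delta)\qquad(\delta\le|\xi|\le\ell).$$

By symmetry, assume that some violator $j$ is a purchase. Move every other violator to the lower end of its chord. Let $\theta>0$ be the trade in $j$ that restores the budget.

*Step 1.* If $\theta\ge\delta$, move the other violators to their upper ends one at a time, as needed, until the trade in $j$ lies in $[\delta,2\delta)$. This must occur, because moving them all leaves it below $\delta$.

If $\theta<\delta$ and some violator is a sale, enlarge that sale to $2\delta$ and let $j$ trade $\theta+\delta$.

In either case the excess is at most $(\frac12(k+2)^2+2)\sigma^2\delta^2\le\eta\delta$. We may therefore assume that all violators are purchases, with total $\theta<\delta$.

*Step 2.* Suppose some root trade has size in $[\delta,3\delta)$. If it is a purchase, enlarge it by $\theta$ and cancel the violators. If it is a sale, enlarge it by $\delta-\theta$, buy $\delta$ of $j$, and cancel the other violators. The excess is at most $6\sigma^2\delta^2$. We may therefore assume that $|\hat x_i|\ge3\delta$ for all $i\notin U$.

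*Step 3.* For $i\notin U$, let $\xi_i$ be $x_i^*-\hat x_i$ truncated to $[-2\delta,2\delta]$. Any fraction of the move $\xi_i$ stays in the root piece. Its contribution to the excess is at most $B_i(x_i^*)$, and at most $B_i(x_i^*)-\delta\hat\rho_i$ if $i$ changes piece in $x^*$.

If the positive $\xi_i$ total at least $\theta$, start from $\hat x$, apply them scaled to total $\theta$, and cancel the violators. If the negative $\xi_i$ total at least $\delta-\theta$ in size, apply them scaled to that size, buy $\delta$ of $j$, and cancel the other violators.

Either portfolio is feasible and has a quadratic term of at most $5\sigma^2\delta^2$. Comparing it with $x^*$ shows that every security changing piece has $\hat\rho_i\le5\sigma^2\delta$, and so lies in $N$.

*Step 4.* Otherwise no truncation occurs, and no security outside $U$ changes piece. The moves outside $U$ have total size below $\delta$, and the trades of $x^*$ within $U$ sum to some $\theta'\in(0,\delta)$. These trades must include a sale, together with purchases totaling at least $\delta+\theta'$.

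Take any distinct $p,q\in U$ that can be sold and bought respectively. Replace the trades of $x^*$ within $U$ by a sale of $\delta$ in $p$ and a purchase of $\delta+\theta'$ in $q$. The result is feasible and within $5\delta$ of $\hat x$ in the $1$-norm. Optimality of $x^*$ gives

$$\sum_{i\in U}B_i(x_i^*)\le\delta g_p^-+(\delta+\theta')g_q^++\eta\delta.\tag{15}$$

First let $p$ be sold in $x^*$, and let $q\ne p$ have the least purchase margin. For any $i\in U$ bought in $x^*$, the left side of (15) is at least
$$\delta g_p^-+(\delta+\theta')g_q^++\delta(g_i^+-g_q^+).$$
So $g_i^+\le g_q^++\eta$, and $i\in E^+$.

Next let $q$ have the least margin among the members of $U$ bought in $x^*$, and let $p\ne q$ have the least sale margin. For any $i\in U$ sold in $x^*$, (15) gives $g_i^-\le g_p^-+\eta$. Hence $i\in E^-$. ∎

*Completion of the proof of Theorem 2.* All expectations below are restricted to the event that §2.3 is used. On this event $|\hat Z_3|<L$. Put
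$$\nu=\lceil\beta^{-1/2}\rceil,\qquad\beta'=\beta+\sqrt\beta,\qquad N'=\{i:\hat\rho_i\le2\nu\eta\}.$$
Then $d_i\delta\le2\nu\eta\le40\beta'd_i\ell\le80d_iR$.

Let $X_0=|N'\setminus\hat Z_3|$. Let $X_\pm$ count the members of $E^\pm$ that are neither in $N'$ nor among the two of least margin. The enumeration involves at most $L+4+X_0+X_++X_-$ securities. We claim that each of the three variables satisfies

$$\mathbf E\binom Xr\le2^L(C\beta')^r.\tag{16}$$

For $X_0$, apply Lemma 2 at the root with $W_i=2\nu\eta$, with $\Gamma$ the interval defining $Z_1$, and with $\Psi=\mathbf 1\{|\hat Z_3\setminus S|<L\}$. On the right side, $S$ is a subset of $\hat Z_3$ and $|\hat Z_3|<L+r$. At most $2^{L+r}$ sets $S$ contribute, which gives (16).

For $X_-$, let $g$ be the second smallest sale margin. Choose $r$ of the counted securities and integers $1\le j_i\le\nu$, and lower each chosen $c_i$ by $2j_i\eta$. These securities remain untraded, so $\hat x$ and $\hat w$ do not change. The density changes by a factor of at most $C^r$.

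The new margins lie in $[g-2j_i\eta,\ g-(2j_i-1)\eta]$, and $g$ is now the $(r+2)$nd smallest margin. From the new data, the chosen set can therefore be recovered up to $r+1$ possibilities, each of which determines the $j_i$. Summing over all these translations gives
$$\nu^r\,\mathbf E\binom{X_-}r\le(r+1)C^r.$$
This implies (16). The argument for $X_+$ is symmetric.

Let $u=1/(2C\beta')$, with $C$ as in (16). Then $\mathbf E(1+u)^X\le2^{L+1}$. Since $1/\log(1+u)\le C(1+\beta)$, the enumeration involves at most $C(1+\beta)^3\log(1/\varepsilon)$ securities, except with probability $\varepsilon/2$. Together with §4.3, this proves (i).

For $\beta_0$ small enough we have $u\ge26$, and $L$ is bounded by an absolute constant. Hölder's inequality then gives $\mathbf E\,3^{X_0+X_++X_-}\le2^{L+1}$, which proves (ii). ∎

## 6. How Much Perturbation Is Needed?

For bounded $\kappa$, Theorem 2 uses noise of scale $O(k^2\delta)$. Two routine reductions, from problems listed in Garey and Johnson (1979), show that only the power of $k$ can be improved.

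**Theorem 3.** *Consider the budget case with $\kappa\le8$ and with (A) satisfied for any prescribed ratio $\ell/\delta\ge4$.*

*(i) Without perturbation, (1) is NP-hard for $t=1$.*

*(ii) An instance of exact cover by 3-sets on $t$ elements can be converted in polynomial time into nominal data with the following property. Under the density (3), with $R$ replaced by $\delta/t^6$, an optimal portfolio decides the instance with probability $1-O(1/t)$.*

*Proof.* Allow purchases only, with no transactions costs, $d_i=1$ and $\bar c_i=\delta/2$. If $G$ is the loading matrix and $v$ the target exposure, the nominal objective is
$$\tfrac12\sum_ix_i(x_i-\delta)+\tfrac12|Gx-v|^2.$$
It is nonnegative, and vanishes exactly when $x\in\{0,\delta\}^n$ and $Gx=v$. With one row scaled into $[0,1]$, together with the budget, this encodes subset sum with prescribed cardinality. This proves (i).

For (ii), let $G$ be the incidence matrix of the $n\le t^3$ triples, and let $v=\delta\mathbf 1$. Let the nominal budget be $\sum x_i=t\delta/3+\delta/t^2$. By Markov's inequality, with probability $1-O(1/t)$ both $\|c-\bar c\|_1$ and $|b-\bar b|$ are at most $\delta/t^2$. The perturbation then changes the objective by $O(\delta^2/t)$ on the feasible set.

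An exact cover, with one purchase slightly enlarged to meet the budget, has nominal value $O(\delta^2/t^2)$. Suppose instead that the support of $x$ is not an exact cover, and let $\omega$ be the total amount by which its purchases exceed $\delta$. Its nominal value is at least
$$\tfrac12\delta\omega+\tfrac12\max\{\delta-\sqrt3\,\omega,0\}^2\ge\delta^2/8.$$
For large $t$, an optimal portfolio is therefore supported on an exact cover whenever one exists. ∎

### 6.1. Remarks

(i) For general side constraints, the root is hedged as soon as $\sum_{j\in\hat Z_3}a_ja_j^T/d_j\succeq(L/2)I$. Since $L$ does not depend on $n$, this becomes easier to satisfy as more securities are traded. Outside the budget case we prove no bound for an unhedged root, although the search remains exact.

(ii) The theorems apply to each value of $\lambda$, chosen in advance, at which (A) and (B) hold. They do not bound the work of tracing the whole nonconvex frontier. A price on turnover can be included in the $p_i$. A hard turnover limit fits (1) only when it is linear, as it is when each security has one permitted direction.

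(iii) Assumption (A) excludes round lots, and also sales of positions smaller than $\ell$ when short selling is prohibited. The proof needs a continuous range beside every forbidden interval.

(iv) The absolute constants obtained here are very large. The results describe how the effort scales, and should not be read as numerical estimates for portfolios of a particular size.
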